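# An Elementary Proof of Percentile Bootstrap Validity for Weighted Causal Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal decomposition analysis asks how much of a disparity between two groups would disappear if an exposure were distributed alike in both. Shen, Visoki, Barzilay and Pimentel (2025) use the percentile bootstrap to answer this question under unmeasured confounding, and justify it with the empirical process theory of $Z$-estimators. We give a short proof of their theorem from the law of large numbers and the central limit theorem. Coverage depends only on the sign of one bootstrap average, and a single Taylor expansion at the true parameter determines that sign. The estimator computed from the original sample never enters the argument. We also examine a zero-variance case that the original proof overlooks. It can cause a failure only when some covariates are non-allowable, and we show by example that it must then be excluded.

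**Keywords:** causal decompositions, sensitivity analysis, percentile bootstrap, weighting

## 1 Introduction

Group membership is usually not something one can intervene on, but exposures that differ between groups often are. Causal decomposition analysis (Jackson, 2021) therefore studies the mean outcome $\mu_{R_0}$ that one group would have if its exposure followed the distribution seen in the other. With $\mu_1$ and $\mu_0$ the observed group means,

$$
\mu_1-\mu_0=\underbrace{(\mu_1-\mu_{R_0})}_{\text{disparity reduction}}+\underbrace{(\mu_{R_0}-\mu_0)}_{\text{residual disparity}} .
$$

Weighted estimators of $\mu_{R_0}$ are biased when a confounder is unmeasured. Shen et al. (2025) bound the error in the weights, compute the extreme estimates in each bootstrap sample, and report percentiles of these extremes. Their main result, Theorem 1, states that this procedure has asymptotically valid coverage.

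### Methodological contributions

We prove this theorem without empirical processes or any general bootstrap theorem. A percentile interval misses its target when too few or too many bootstrap estimates fall below it. For a weighted mean, falling below the target means that one weighted sum is negative. We expand that sum once, treating the data and the resample as jointly random, and find that its bootstrap probability of being negative is asymptotically uniform.

The proof also shows exactly when the limiting variance vanishes. In the basic setting of Shen et al., where both propensity scores use all covariates, the theorem holds with no variance condition. In their allowability setting there is an exceptional configuration in which it can fail. Even there, we prove that the reported interval is valid whenever the sensitivity parameter exceeds one.

Section 2 fixes notation and reviews earlier work. Section 3 states the theorem and compares the proofs. Section 4 treats the exceptional configuration, and Section 5 concludes. All proofs are in the Appendix.

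## 2 Background

### 2.1 Setup and notation

Let $T_1,\dots,T_n$ be independent copies of $T=(G,Z,X,V,Y)$. Here $G\in\{0,1\}$ is the group, $Z\in\{0,1\}$ the exposure, $X\in\mathbb R^d$ the covariates, $V$ an unmeasured confounder, and $Y=Y(Z)$ the outcome. The intervention is tailored to a subvector $X^A$ of $X$, the *allowable* covariates. In the basic setting, $X^A=X$. Write $\pi(t)=1/(1+e^{-t})$.

**Assumption 1 (Logistic propensity scores).** For some $\beta=(\beta_0,\beta_1)$,

$$
e_0:=\mathbb P(Z=1\mid G=0,X^A)=\pi(\beta_0^\top X^A),\qquad e_1:=\mathbb P(Z=1\mid G=1,X)=\pi(\beta_1^\top X).
$$

**Assumption 2 (Regularity).**

1. $\mathbb E Y^4<\infty$.
2. The matrices $J_0=\mathbb E[(1-G)e_0(1-e_0)X^AX^{A\top}]$ and $J_1=\mathbb E[Ge_1(1-e_1)XX^\top]$ are nonsingular.
3. $\mathbb E e^{t|X|}<\infty$ for every $t>0$.

These are the three conditions in Assumption 3 of Shen et al. Their display of the information matrices omits the group indicators, which are needed because each regression is fitted within one group. We do not need their compact parameter space.

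For $b=(b_0,b_1)$ and $S=2Z-1$, the ratio of mediator probability weight is

$$
w_b=\frac{\pi(b_0^\top X^A)}{\pi(b_1^\top X)}Z+\frac{1-\pi(b_0^\top X^A)}{1-\pi(b_1^\top X)}(1-Z)
=\pi(Sb_0^\top X^A)\bigl(1+e^{-Sb_1^\top X}\bigr). \tag{1}
$$

We write $w=w_\beta$.

### 2.2 Unmeasured confounding

Let $e_1^*=\mathbb P(Z=1\mid G=1,X,V)$. Let $e_0^*$ be the corresponding probability in group 0 given $X^A$, and also given $V$ if $V$ is allowable. As in Shen et al., both lie in $(0,1)$, and each $Y(z)$ is independent of $Z$ given $(G=1,X,V)$. The target and the ideal weight are

$$
\mu_{R_0}=\mathbb E[e_0^*Y(1)+(1-e_0^*)Y(0)\mid G=1],\qquad
w^*=\frac{e_0^*}{e_1^*}Z+\frac{1-e_0^*}{1-e_1^*}(1-Z).
$$

No parametric form is required of $w^*$.

### 2.3 Related literature

**Sensitivity analysis.** The marginal sensitivity model is due to Tan (2006). Zhao et al. (2019) introduced the percentile bootstrap for it, together with the interchange of quantiles and extrema that we use in our last step. Their proof rests on the bootstrap theory of $Z$-estimators (Kosorok, 2008, Chapter 10). Huang and Pimentel (2024) and Shen et al. (2025) follow the same route. Dorn and Guo (2023) obtain consistency of the bootstrapped logistic fit from convexity, and then also rely on that theory. Soriano et al. (2023) treat balancing weights under high-level conditions.

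**Bootstrap theory.** The devices we combine are classical. Replacing a ratio by a linear contrast is Fieller's (1954) idea. Locating a root from the sign of the score goes back to Cramér (1946). Newey and McFadden (1994) describe the use of concavity and the correction for an estimated first step. The bootstrap central limit theorem for a mean, which we reprove in the form needed, is due to Bickel and Freedman (1981) and Singh (1981). Bücher and Kojadinovic (2019) study the bootstrap under the joint law of data and resamples, and Cavaliere and Georgiev (2020) formulate validity as uniformity of a bootstrap $p$-value.

The closest argument we know is that of Chatterjee and Bose (2005, Theorems 3.1 and 3.2), who also treat estimating equations by Taylor expansion. They expand the original estimator around the truth, expand the bootstrap estimator around the original one, and apply a limit theorem for exchangeably weighted sums. We need only one expansion, at a nonrandom point, and only sums of independent variables.

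## 3 Sensitivity model

### 3.1 Parameter identification

For $\Lambda\ge1$, let $H(\Lambda)$ be the set of measurable functions $h=h(T)$ with $|h|\le\log\Lambda$. We call its elements *shifts*. They include the functions of $(X,V)$ used by Shen et al. The shifted estimand is

$$
\mu^{(h)}=\frac{\mathbb E[Ge^hwY]}{\mathbb E[Ge^hw]} .
$$

The marginal sensitivity model (MSM) asserts that $h^*=\log(w^*/w)$ belongs to $H(\Lambda)$. In that case $\mu_{R_0}=\mu^{(h^*)}$; see Section A.1.

### 3.2 Bootstrap confidence intervals

Draw $\tilde T_1,\dots,\tilde T_n$ with replacement from $\mathcal D_n=(T_1,\dots,T_n)$. Write $P_ng$ and $\tilde Pg$ for the averages of a function $g$ over the sample and the resample. Let $\tilde\beta$ be the logistic maximum likelihood estimate in the resample, and set

$$
\tilde\mu^{(h)}=\frac{\tilde P[Ge^hw_{\tilde\beta}Y]}{\tilde P[Ge^hw_{\tilde\beta}]} . \tag{2}
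$$

Let $\tilde\mu_{\min}$ and $\tilde\mu_{\max}$ be the extrema of (2) when the factors $e^{h(\tilde T_i)}$ range freely over $[\Lambda^{-1},\Lambda]$. If the fit does not exist or the denominator is zero, give all these estimates one arbitrary common value.

With $Q_\gamma(\tilde\mu)=\inf\{t:\mathbb P(\tilde\mu\le t\mid\mathcal D_n)\ge\gamma\}$ and $\alpha\in(0,1)$, define

$$
[L^{(h)},U^{(h)}]=[Q_{\alpha/2}(\tilde\mu^{(h)}),\,Q_{1-\alpha/2}(\tilde\mu^{(h)})],\qquad
[L,U]=[Q_{\alpha/2}(\tilde\mu_{\min}),\,Q_{1-\alpha/2}(\tilde\mu_{\max})].
$$

Call a shift $h$ *exceptional* if, for some vector $c\ne0$,

$$
e^hw\,(Y-\mu^{(h)})=(c^\top X)(Z-e_1)\ \text{ a.s. on }\{G=1\},
\qquad \mathbb E[Ge_1(1-e_1)(c^\top X)X^A]=0. \tag{3}
$$

If $X^A=X$, the second equation reads $J_1c=0$. Thus **in the basic setting no shift is exceptional**.

**Theorem 1 (Validity of the percentile bootstrap).** *Suppose Assumptions 1 and 2 hold.*

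*(a) For every $h\in H(\Lambda)$ that is not exceptional,*

$$
\limsup_{n\to\infty}\mathbb P(\mu^{(h)}<L^{(h)})\le\frac\alpha2,\qquad
\limsup_{n\to\infty}\mathbb P(\mu^{(h)}>U^{(h)})\le\frac\alpha2 .
$$

*(b) If the MSM holds and $h^*$ is not exceptional, then $\liminf_{n\to\infty}\mathbb P(L\le\mu_{R_0}\le U)\ge1-\alpha$.*

*The same holds when the quantiles are computed from $B$ independent resamples and $B\to\infty$ with $n$.*

The proof is in Section A.2. The display in Theorem 1 of Shen et al. prints $\mu_{R_0}$ where part (a) has $\mu^{(h)}$. Their preceding sentence and their proof both concern $\mu^{(h)}$, as they must, since intervals for different shifts generally shrink to different points. They do not mention exceptional shifts. Section 4 shows that their argument does not cover these shifts and that the exclusion cannot be dropped.

### 3.3 Comparison to the $Z$-estimation proof

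The table lists the components of the proof in Shen et al. and what takes their place here.

| $Z$-estimation proof | Present proof |
|---|---|
| Four blocks of equations and their joint Jacobian | The sign of one average, and the logistic score |
| Glivenko–Cantelli and Donsker properties | A variance bound at the single point $\beta$, and Taylor's theorem |
| Global separation of the population root | Concavity of the log-likelihood |
| Kosorok's Theorem 10.16, for the original and bootstrap estimators | The characteristic function of one bootstrap mean |
| Delta method, then coverage results from two other papers | The probability integral transform |

## 4 Exceptional shifts

Section A.2 linearizes the numerator of $\tilde\mu^{(h)}-\mu^{(h)}$ with an influence function $\phi$. The exceptional shifts are exactly those for which $\phi=0$ although $Y$ is not constant in group 1. The normal limit derived by Shen et al. is then a point mass, which says nothing about coverage. The bootstrap is known to be unreliable when a linear term vanishes (Babu, 1984). The next result describes what happens here.

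**Proposition 2 (Coverage at exceptional shifts).**

*(a) Suppose Assumptions 1 and 2 and the MSM hold with $\Lambda>1$. If $h^*$ is exceptional, then $\mathbb P(L\le\mu_{R_0}\le U)\to1$. Hence Theorem 1(b) holds without exception for every $\Lambda>1$.*

*(b) For any $\alpha,\eta\in(0,1)$, there is a distribution satisfying Assumptions 1 and 2, with bounded $X$ and $Y$ and with $w^*=w$, such that*

$$
\liminf_{n\to\infty}\mathbb P(\mu_{R_0}<L^{(0)})\ge1-\eta .
$$

*Hence the exclusion cannot be removed from Theorem 1(a) for any $\Lambda$, or from Theorem 1(b) for $\Lambda=1$.*

The proof is in Section A.3 and is not needed for Theorem 1.

## 5 Discussion

The coverage guarantee of Shen et al. follows from smoothness of the weights, concavity of the logistic likelihood and symmetry of the normal law. The exception we found should not trouble applied work. It requires the outcome to satisfy the exact identity (3), and it does not affect the reported interval once $\Lambda>1$.

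As in the original theorem, coverage is asymptotic for each fixed distribution. We make no claim of uniformity over distributions, and the behavior of the intervals near (3) is a natural question for further study.

## Appendix A: Proofs and derivations

Throughout, $\mathbb P$, $\mathbb E$, $O_p$ and $o_p$ refer to the joint law of the data and the resample.

### A.1 Identification of the counterfactual mean

Given $(G=1,X,V)$, the exposure is Bernoulli$(e_1^*)$ and independent of each $Y(z)$. Therefore

$$
\begin{aligned}
\mathbb E[w^*\mid G=1,X,V]&=1,\\
\mathbb E[w^*Y\mid G=1,X,V]&=\mathbb E[e_0^*Y(1)+(1-e_0^*)Y(0)\mid G=1,X,V].
\end{aligned} \tag{4}
$$

Under the MSM, $w^*=e^{h^*}w\le\Lambda w$, so $w^*Y$ is integrable by (1) and Assumption 2. Averaging (4) gives $\mu^{(h^*)}=\mu_{R_0}$.

### A.2 Proof of Theorem 1

**Step 1: Reduction to a sign.** Fix $h$ and put $\mu=\mu^{(h)}$ and

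$$
p_n=\mathbb P(\tilde\mu^{(h)}\le\mu\mid\mathcal D_n).
$$

If $\mu<L^{(h)}$ then $p_n<\alpha/2$, and if $\mu>U^{(h)}$ then $p_n\ge1-\alpha/2$. So (a) holds whenever $p_n$ converges in law to the uniform distribution on $(0,1)$.

Let $f_b=Ge^hw_b(Y-\mu)$. Then $\mathbb Ef_\beta=0$, and whenever (2) is defined, $\tilde\mu^{(h)}-\mu$ has the sign of $\tilde Pf_{\tilde\beta}$.

The two regressions form a single logistic regression of $Z$ on $D=((1-G)X^A,\,GX)$. Its log-likelihood is concave, with score $s_b=D\{Z-\pi(b^\top D)\}$. By Assumptions 1 and 2, $\mathbb Es_\beta=0$, and $-\mathbb E\nabla s_\beta=J:=\operatorname{diag}(J_0,J_1)$ is positive definite.

**Step 2: One Taylor expansion.** For any square-integrable $g$, conditioning on the data gives

$$
\mathbb E\,\tilde Pg=\mathbb Eg,\qquad
\operatorname{Var}(\tilde Pg)=\operatorname{Var}(P_ng)+\frac1n\,\mathbb E\,P_n(g-P_ng)^2\le\frac2n\operatorname{Var}(g). \tag{5}
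$$

Thus $\tilde Pg=\mathbb Eg+O_p(n^{-1/2})$.

Let $F_b=(f_b,s_b)$. Since $\pi,\pi',\pi''$ are bounded, (1) shows that for $|b-\beta|\le1$, the function $F_b$ and its first two derivatives in $b$ are bounded in norm by $M=C(1+|Y|)e^{C|X|}$, for some constant $C$. By Hölder's inequality and Assumption 2, $\mathbb EM^3<\infty$. Taylor's theorem gives, for $|\delta|\le1$,

$$
\bigl|\tilde PF_{\beta+\delta}-\tilde PF_\beta-(\mathbb E\nabla F_\beta)\delta\bigr|
\le\bigl|\tilde P\nabla F_\beta-\mathbb E\nabla F_\beta\bigr|\,|\delta|+(\tilde PM)\,|\delta|^2 .
$$

Hence, by (5), uniformly over $|\delta|\le n^{-1/3}$,

$$
\tilde PF_{\beta+\delta}=\tilde PF_\beta+(\mathbb E\nabla F_\beta)\delta+O_p(n^{-2/3}). \tag{6}
$$

**Step 3: Eliminating the fitted coefficients.** By (5) and (6), uniformly on the sphere $|\delta|=n^{-1/3}$,

$$
\delta^\top\tilde Ps_{\beta+\delta}=-\delta^\top J\delta+O_p(n^{-5/6}).
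$$

Since $\delta^\top J\delta\ge\lambda_{\min}(J)n^{-2/3}$, this is negative on the whole sphere with probability tending to one. On that event, the concave log-likelihood strictly decreases beyond the sphere along every ray from $\beta$. So $\tilde\beta$ exists, $|\tilde\beta-\beta|\le n^{-1/3}$, and $\tilde Ps_{\tilde\beta}=0$. Taking $\delta=(0,\delta_1)$ shows also that the resample contains a member of group 1, so (2) is defined.

Let $m=\mathbb E\nabla f_\beta$, as a column vector. At $\delta=\tilde\beta-\beta$, the two components of (6) read

$$
\tilde Pf_{\tilde\beta}=\tilde Pf_\beta+m^\top\delta+O_p(n^{-2/3}),\qquad
0=\tilde Ps_\beta-J\delta+O_p(n^{-2/3}).
$$

Eliminating $\delta$ yields

$$
\sqrt n\,\tilde Pf_{\tilde\beta}=\sqrt n\,\tilde P\phi+O_p(n^{-1/6}),\qquad
\phi=f_\beta+m^\top J^{-1}s_\beta. \tag{7}
$$

Here $\mathbb E\phi=0$ and $\mathbb E|\phi|^3<\infty$. Put $\sigma^2=\mathbb E\phi^2$.

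**Step 4: The case $\sigma>0$.** Write $\sqrt n\,\tilde P\phi=\xi_n+\tilde\xi_n$, where $\xi_n=\sqrt n\,P_n\phi$. Given the data, $\tilde\xi_n$ is $n^{-1/2}$ times a sum of $n$ independent, identically distributed, centered variables. By the strong law, almost surely their variance $\sigma_n^2$ tends to $\sigma^2$ and their third absolute moment stays bounded. Hence, almost surely, for all $t$,

$$
\mathbb E[e^{it\tilde\xi_n}\mid\mathcal D_n]=\Bigl(1-\frac{t^2\sigma_n^2}{2n}+O(n^{-3/2})\Bigr)^n\longrightarrow e^{-t^2\sigma^2/2}. \tag{8}
$$

The conditional distribution function $K_n$ of $\tilde\xi_n$ therefore tends to $\Phi(\cdot/\sigma)$, where $\Phi$ is the standard normal distribution function. The convergence is uniform because the limit is continuous.

Let $r_n$ be the conditional probability that the event in Step 3 fails or that the remainder in (7) exceeds $n^{-1/7}$ in absolute value. Then $\mathbb Er_n\to0$, and by Step 1,

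$$
K_n(-\xi_n-n^{-1/7})-r_n\le p_n\le K_n(-\xi_n+n^{-1/7})+r_n .
$$

Thus $p_n=\Phi(-\xi_n/\sigma)+o_p(1)$. By the central limit theorem, $-\xi_n/\sigma$ is asymptotically standard normal. So $p_n$ is asymptotically uniform, which proves (a) in this case.

**Step 5: The case $\sigma=0$.** Now $\phi=0$ almost surely. Split $m=(m_0,m_1)$ as $\beta$ is split.

On $\{G=0\}$ we have $(m_0^\top J_0^{-1}X^A)(Z-e_0)=0$. Its second moment over that event is $m_0^\top J_0^{-1}m_0$, so $m_0=0$. On $\{G=1\}$ we have $f_\beta=(c^\top X)(Z-e_1)$ with $c=-J_1^{-1}m_1$. By (1), the $b_0$-gradient of $w_b$ at $\beta$ is $w(Z-e_0)X^A$, so

$$
0=m_0=\mathbb E[f_\beta(Z-e_0)X^A]=\mathbb E[Ge_1(1-e_1)(c^\top X)X^A].
$$

Both equations in (3) hold. As $h$ is not exceptional, $c=0$, and so $Y=\mu$ almost surely in group 1. Then $\tilde\mu^{(h)}=\mu$ whenever (2) is defined. By Step 3, $L^{(h)}=U^{(h)}=\mu$ with probability tending to one. This completes (a).

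**Step 6: The interval $[L,U]$.** In every resample, $\tilde\mu_{\min}\le\tilde\mu^{(h^*)}\le\tilde\mu_{\max}$. Hence $L\le L^{(h^*)}$ and $U\ge U^{(h^*)}$. Since $\mu_{R_0}=\mu^{(h^*)}$, part (b) follows from (a).

With $B$ resamples, each bootstrap probability used to locate a quantile is replaced by a relative frequency. The mean squared error of this replacement is at most $1/(4B)\to0$, so the conclusions are unchanged. $\qquad\blacksquare$

### A.3 Proof of Proposition 2

We first check the description given in Section 4. Step 5 shows that $\phi=0$ forces either an exceptional shift or a constant outcome in group 1. Conversely, suppose (3) holds with $c\neq0$. Then $Y$ is not constant in group 1, and $m_0=0$ by the calculation in Step 5. The $b_1$-gradient of $w_b$ at $\beta$ is $-w(Z-e_1)X$, so $m_1=-J_1c$. Hence $\phi=0$.

**Part (a).** Put $\mu=\mu_{R_0}$, and let $c$ be as in (3) for $h^*$. For $\lambda\in\{\Lambda,\Lambda^{-1}\}$, define the shift $h_\lambda=(\log\lambda)\operatorname{sgn}(Y-\mu)$. We claim that $h^*\ne h_\lambda$ with positive probability on $\{G=1,\,Y\ne\mu\}$.

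Suppose not, and let $u=\operatorname{sgn}(c^\top X)$. By (3), $\operatorname{sgn}(Y-\mu)=uS$ in group 1. Thus $w^*=w\lambda^{uS}$ on $\{G=1,\,u\ne0\}$. On that event, (4) gives

$$
1=\mathbb E[w^*\mid G=1,X]=e_0\lambda^u+(1-e_0)\lambda^{-u}.
$$

So $e_0=1/(1+\lambda^u)$ there, that is, $\beta_0^\top X^A=-u\log\lambda$. Multiplying the second equation of (3) by $\beta_0^\top$ now gives

$$
(\log\lambda)\,\mathbb E\bigl[Ge_1(1-e_1)|c^\top X|\bigr]=0 .
$$

This is impossible because $\lambda\ne1$, $c\ne0$ and $J_1$ is nonsingular. The claim follows.

Let $g_b=Ge^{h_\Lambda}w_b(Y-\mu)$. Pointwise, $g_\beta\ge Ge^{h^*}w(Y-\mu)$, and the right side has mean zero. By the claim, $\mathbb Eg_\beta>0$. Expansion (6) applies equally to $g_b$, so Step 3 gives $\tilde Pg_{\tilde\beta}\to\mathbb Eg_\beta$ in probability. Hence $\mathbb P(\tilde\mu_{\max}\le\mu)\to0$, and Markov's inequality gives $\mathbb P(\mu>U)\to0$. The choice $\lambda=\Lambda^{-1}$ gives $\mathbb P(\mu<L)\to0$ in the same way.

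**Part (b).** Let $\tau=1-2\pi$, so that $\pi''=\pi'\tau$. The function $\tau$ has different finite limits at $\pm\infty$, so it is not rational. It follows that the functions

$$
1,\quad a,\quad\tau(a),\quad a\tau(a),\quad a^2\tau(a)
$$

are linearly independent, and hence are linearly independent on some set of five points. Let $A$ be uniform on that set and independent of $G$, with $\mathbb P(G=0)=\varepsilon\in(0,1/4]$. Take $V$ constant and

$$
X^A=(1,A),\quad X=(1,A,\dots,A^4),\quad e_0=\pi(A),\quad e_1=\tfrac12,\quad Y(z)=k(A)\{z-\pi(A)\}.
$$

For any function $k$, Assumptions 1 and 2 hold, $w^*=w$, and $\mu_{R_0}=\mu^{(0)}=0$.

For $v\in\mathbb R^2$, put $q_v=k(A)\{\pi(v^\top X^A)-\pi(A)\}$. This vanishes at $v=\beta_0=(0,1)$. By the linear independence above, we can choose $k$, independently of $\varepsilon$, to solve the five linear equations

$$
\mathbb E\nabla q_{\beta_0}=\mathbb E[(k\pi')(A)X^A]=0,\qquad
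\mathbb E\nabla^2q_{\beta_0}=\mathbb E[(k\pi'\tau)(A)X^AX^{A\top}]=2I .
$$

With probability tending to one, the resample has group-1 members with all ten values of $(A,Z)$. The group-1 model is saturated, so its fitted probabilities are then the observed exposure frequencies. Substituting them in (2) gives $\tilde\mu^{(0)}=\tilde P[Gq_{\tilde\beta_0}]/\tilde PG$.

Let $\delta=\tilde\beta_0-\beta_0$ and $\zeta=\tilde P[G\nabla q_{\beta_0}]$. The third derivatives of $q_v$ are bounded, so Taylor's theorem and (5) give

$$
\tilde P[Gq_{\tilde\beta_0}]=\delta^\top\zeta+\{1-\varepsilon+o_p(1)\}|\delta|^2 .
$$

Outside an event of vanishing probability, $\tilde\mu^{(0)}\le0$ therefore forces $|\delta|\le2|\zeta|$. We show that this is unlikely when $\varepsilon$ is small.

By (5), $n\,\mathbb E|\zeta|^2\le C_1:=2\,\mathbb E|\nabla q_{\beta_0}|^2$, which does not depend on $\varepsilon$. By Step 3,

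$$
\sqrt n\,\delta=\sqrt n\,\tilde P\psi+o_p(1),\qquad \psi=J_0^{-1}(1-G)X^A(Z-e_0).
$$

The covariance of $\psi$ is $J_0^{-1}$, and $J_0$ is $\varepsilon$ times a fixed matrix. So the first coordinate $\psi_1$ has variance $\kappa/\varepsilon$, with $\kappa>0$ fixed. Apply (8) to $\psi_1$ in place of $\phi$, multiply by $e^{it\sqrt nP_n\psi_1}$, and take expectations. Bounded convergence and the central limit theorem show that the first coordinate of $\sqrt n\,\delta$ converges in law to $N(0,2\kappa/\varepsilon)$. Consequently,

$$
\begin{aligned}
\limsup_n\mathbb P(\tilde\mu^{(0)}\le0)
&\le\limsup_n\Bigl\{\mathbb P\bigl(\sqrt n|\delta|\le\varepsilon^{-1/4}\bigr)+\mathbb P\bigl(2\sqrt n|\zeta|>\varepsilon^{-1/4}\bigr)\Bigr\}\\
&\le\kappa^{-1/2}\varepsilon^{1/4}+4C_1\varepsilon^{1/2}.
\end{aligned}
$$

Finally, $L^{(0)}\le0$ implies $p_n\ge\alpha/2$. By Markov's inequality,

$$
\mathbb P(L^{(0)}\le0)\le\frac2\alpha\,\mathbb P(\tilde\mu^{(0)}\le0).
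$$

For small enough $\varepsilon$, the limit superior of the right side is at most $\eta$. Since $0\in H(\Lambda)$ for every $\Lambda$, and $L=L^{(0)}$ when $\Lambda=1$, this proves (b). $\qquad\blacksquare$
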